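# The Price of Demixing Orthogonal Sources in Least-Squares SliceTCA

Claude

*Autonomous unpublished manuscript*

## Abstract

SliceTCA describes neural data tensors with few components by fitting several classes of covariability at once. We ask how much of this economy can arise between sources that have nothing in common. For a sum of $m$ sources that are orthogonal along every leg, we compare unconstrained least-squares fits with fits that assign each component to one source. For exact decompositions the two need equally many components, by a theorem of Gowers. We show that this fails for approximate decompositions, and we determine the worst case for every tensor order $d\ge3$ and every $m\ge2$. There is an explicit threshold $c_{d,m}$. With any larger multiple of the number of components, a separate fit matches the joint loss up to a factor independent of the tensor size. With any smaller multiple, the ratio of the losses is unbounded. For neurons × time × trials, the threshold is $4/3$ for two sources and tends to $3/2$ for many. The effect requires every slice type, and the extremal examples have activity on widely separated scales.

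## 1 Introduction

A small number of latent components is commonly read as evidence of shared structure in neural activity. Pellegrino et al. [2023] introduced slice tensor component analysis (sliceTCA), which combines components shared across neurons, time, and trials. They report two benefits: the method needs fewer components than matrix factorizations or TCA, and its components separate distinct sources of variability. Here we ask how far these benefits can be obtained together.

The most favorable case for demixing consists of sources that use orthogonal neural patterns, orthogonal time courses, and orthogonal trial profiles. PCA can fit such sources one by one at no cost, because the singular values of a block-diagonal matrix are those of its blocks. Exact slice decompositions behave in the same way. Gowers [2021] proved that the slice rank of a direct sum is the sum of the slice ranks. Since tensors of bounded slice rank form a closed set [Tao and Sawin, 2016], taking limits does not change this. By contrast, the tensor rank underlying TCA is not additive [Shitov, 2019], nor is its border version [Schönhage, 1981].

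However, sliceTCA minimizes a squared error, and Gowers's theorem gives no bound when that error is nonzero. Direct sums have recently been considered for an approximate slice rank in the regime of high tensor powers [arXiv:2612.27001]. For the least-squares fit of a single tensor, we are not aware of an earlier counterexample to additivity or of a sharp substitute for it.

We provide both. We first give a $4\times4\times4$ example in which every optimal three-component fit mixes two orthogonal sources. We then construct data for which demixing requires nearly $3/2$ times as many components, or nearly $d/(d-1)$ times as many for order $d$. Finally, we prove a matching bound for every number of sources, allowing a constant factor in the loss. All results concern global optima of real, unconstrained fits.

## 2 Results

### 2.1 Overview of joint and separate fits

Fix an order $d\ge3$, and write $[m]=\{1,\dots,m\}$. Suppose that the Euclidean space on leg $i$ splits orthogonally as $V_i=V_i^1\oplus\dots\oplus V_i^m$. A *sum of $m$ orthogonal sources* is a tensor

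$$X=X_1+\dots+X_m,\qquad X_j\in V_1^j\otimes\dots\otimes V_d^j .$$

A component of slice type $i$ is the outer product of a loading vector in $V_i$ with an arbitrary tensor on the other legs. Let $L(X;R)$ be the smallest squared Frobenius error achievable with at most $R$ components, of any types.

We call a fit *separate* if each loading vector lies in a single $V_i^j$. This is equivalent to fitting each source on its own (Methods 4.1). The best separate loss is therefore

$$L_{\rm sep}(X;R)=\min_{r_1+\dots+r_m\le R}\ \sum_{j=1}^m L(X_j;r_j)\ \ge\ L(X;R).$$

If any slice type is omitted, demixing is free.

**Proposition 1.** *Let $X$ be a sum of orthogonal sources. For any fit that omits at least one slice type, there is a separate fit with no larger loss and no more components of any type.*

### 2.2 A large baseline hides an unrelated source in a simple model

Let $d=3$, and let $e_0,e_1,e_2,f$ be an orthonormal basis on each leg. For $0<\varepsilon\le1$, put

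$$X_1=\varepsilon^{-3}e_0^{\otimes3}+\sum_{a=1}^2\big(e_0\otimes e_a\otimes e_a+e_a\otimes e_0\otimes e_a+e_a\otimes e_a\otimes e_0\big),\qquad X_2=f^{\otimes3}.$$

The first source has one component of each slice type on top of a large baseline. The second is a single unrelated pattern. Then

$$L(X;3)\le\frac{6\varepsilon^2}{1+\varepsilon^2},\qquad L_{\rm sep}(X;3)\ge1. \tag{1}$$

The joint fit uses the loading vector $e_0+\varepsilon f$ on all three legs. The three small tilts multiply, and the baseline amplifies their product enough to reproduce $X_2$. Thus the second source is reconstructed although it has almost no weight in any loading vector.

Mixing is already strictly better when the baseline $\varepsilon^{-3}$ equals $12$. The hierarchical optimization of Pellegrino et al. [2023] cannot undo it, because both of their invariance classes preserve the span of the loading vectors of each type.

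### 2.3 Demixing can require nearly 3/2 times as many components

The simple model replaces four components by three. With more sources, the saving can be larger. Split $m-1$ into non-negative integers $k_1,\dots,k_d$ that differ by at most one, and define

$$c_{d,m}=\frac1d\sum_{i=1}^d\frac{m}{m-k_i}. \tag{2}$$

This constant is less than $d/(d-1)$ and tends to it as $m\to\infty$ (Methods 4.1). For three legs its values are:

| $m$ | 2, 3, 4 | 5 | 6, 7 | 8 | $\to\infty$ |
|---|---|---|---|---|---|
| $c_{3,m}$ | $4/3$ | $25/18$ | $7/5$ | $64/45$ | $3/2$ |

**Theorem 2.** *Let $d\ge3$ and $m\ge2$. There are arbitrarily large $R$ with the following property. For every $\eta>0$ there is a sum $X$ of $m$ orthogonal sources, each of size at most $R$ along every leg, such that*

$$L(X;R)\le\eta,\qquad L_{\rm sep}\big(X;\ c_{d,m}R-2dmR^{2/3}\big)\ge1 .$$

*For odd $d$, the entries of $X$ can be taken non-negative.*

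### 2.4 The construction is optimal for every number of sources

In the other direction, any joint fit can be converted into a random separate fit.

**Theorem 3.** *Let $X$ be a sum of $m$ orthogonal sources of order $d\ge3$, and let $R\ge0$.*

*(a) There is a random separate fit with expected number of components at most $c_{d,m}R$ and expected loss at most $d\,L(X;R)$.*

*(b) There is a random separate fit with expected number of components at most $c_{d,m+1}R\le\frac{d}{d-1}R$ and expected loss at most $L(X;R)$.*

This yields deterministic guarantees, both for a fixed budget and for a fixed penalty per component.

**Corollary 4.** *Under the same assumptions, for all $\delta,\tau>0$,*

$$L_{\rm sep}\big(X;(1+\delta)c_{d,m}R\big)\le d\,(1+1/\delta)\,L(X;R), \tag{3}$$

$$\min_{r\ge0}\big[L_{\rm sep}(X;r)+\tau r\big]\le\min_{r\ge0}\Big[L(X;r)+\frac{d}{d-1}\,\tau r\Big]. \tag{4}$$

Together, Theorem 2 and Eq. (3) identify $c_{d,m}$ as the exact threshold for an inequality $L_{\rm sep}(X;cR)\le C\,L(X;R)$. For $c>c_{d,m}$, it holds with $C$ depending only on $d$ and $c/c_{d,m}$. For $c<c_{d,m}$, it fails even if $C$ may depend on $R$ and on the size of the tensor.

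### 2.5 Geometric interpretation of the constant

The residual of a fit is the part of the data seen by test vectors orthogonal to the loading vectors. To isolate one source, each of the other $m-1$ sources must be silenced on at least one leg, by making the test vectors vanish there. If leg $i$ silences $k_i$ sources, its components are shared among only $m-k_i$ sources. Their average cost per source can then rise by a factor $m/(m-k_i)$. Dividing the silenced sources evenly among the legs gives Eq. (2).

The construction attains this cost by using polynomial codes as test spaces. A product of codewords on one source is then cancelled by products on earlier sources, whose activity is much larger. In the limit, the last $\lceil(m-1)/d\rceil$ sources are reconstructed with vanishing weight in the loading spaces. For three legs, this is about a third of all sources.

## 3 Discussion

Fitting all slice types together can lower the number of components even between sources that share no structure. For three legs, the saving can approach one third of the components needed by a separate fit. Theorem 3 shows that it cannot be larger, once we allow either averaging over separate fits or a small slack in the budget and a constant factor in the loss. This behavior belongs to the objective function, so better optimization cannot remove it.

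The results have three limitations. First, an unbounded ratio in Theorem 2 requires unbounded data. At fixed size, a bounded sequence with $L(X;R)\to0$ has limit points of slice rank at most $R$, and Gowers's theorem then forces $L_{\rm sep}(X;R)\to0$. The losses in our extremal examples are accordingly tiny relative to $\|X\|^2$. Second, we do not treat non-negativity constraints on the factors. Third, we do not know whether the factor $1+1/\delta$ in Eq. (3) can be replaced by a constant.

Of the three recordings analyzed by Pellegrino et al. [2023], only the multi-region one is presented with all three slice types, and we make no claim that the effect occurs there. The simple model does suggest a precaution. When large baselines are present, a small loading weight on a region need not mean that the region contributes little to the reconstruction.

Several ingredients come from earlier work. Gowers [2021] silences different blocks on different legs in his exact argument. Our averaging of leverage scores is that of Cohen et al. [2015, Theorem 1], and correlated thresholds are familiar from hypergraph covering [Aharoni et al., 1996]. The polynomial identity in the construction underlies multiplicative secret sharing [Ben-Or et al., 1988, Barkol et al., 2010]. The main new steps are the loss inequality of Lemma 7 and the multiscale arrangement of codes that meets the resulting bound.

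## 4 Methods

### 4.1 Preliminaries

#### 4.1.1 The residual of a fit

Let $U_i\subseteq V_i$ be the span of the loading vectors of type $i$, and let $P_i$ be the orthogonal projection onto $U_i^\perp$. As the slices vary, the fitted tensor ranges over the orthogonal complement of $U_1^\perp\otimes\dots\otimes U_d^\perp$ [Tao and Sawin, 2016]. The best loss for these loading spaces is thus

$$\big\|(P_1\otimes\dots\otimes P_d)X\big\|^2 . \tag{5}$$

Optimal loading spaces exist by compactness. For a separate fit, $P_i$ preserves each $V_i^j$, so Eq. (5) is a sum of one loss per source.

The *compression* of an operator $P$ to a subspace $W$ is the operator on $W$ obtained by applying $P$ and projecting back to $W$. If $P$ is an orthogonal projection, its compressions are symmetric with eigenvalues in $[0,1]$.

#### 4.1.2 Properties of the constant

Jensen's inequality gives $c_{d,m}\ge dm/((d-1)m+1)$. By convexity, the balanced choice minimizes the sum in Eq. (2) among non-negative integer vectors with total $m-1$. Compare it with assigning $m-1$ objects independently and uniformly to the legs. With $B\sim\mathrm{Bin}(m-1,1-1/d)$,

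$$c_{d,m}\le\mathbb E\,\frac{m}{1+B}=\frac{d}{d-1}\,(1-d^{-m}).$$

These two bounds give the stated limit.

Put $h=\lfloor((d-1)m+1)/d\rfloor$. Each $x=m-k_i$ lies in $\{h,h+1\}$, so $1/x=(2h+1-x)/(h(h+1))$. Summing over $i$ gives

$$c_{d,m}=\frac{m\,\big(2dh-(d-1)(m-1)\big)}{d\,h(h+1)}. \tag{6}$$

#### 4.1.3 Proof of Proposition 1

If $P_i=I$ on some leg, the tensors $(P_1\otimes\dots\otimes P_d)X_j$ are mutually orthogonal. The loss is then

$$\sum_j\big\langle X_j,(G_1^j\otimes\dots\otimes G_d^j)X_j\big\rangle,$$

where $G_i^j$ is the compression of $P_i$ to $V_i^j$. This expression is linear in each $G_i=\bigoplus_jG_i^j$.

The operator $G_i$ belongs to the compact convex set of symmetric block-diagonal $G$ with $0\preceq G\preceq I$ and $\operatorname{tr}(I-G)=\dim U_i$. Every extreme point of this set is a projection. Indeed, the trace is an integer, so one fractional eigenvalue implies a second, and the two can be perturbed in opposite directions. Replacing each $G_i$ in turn by a minimizing extreme point gives the required separate fit. ∎

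#### 4.1.4 Verification of the simple model

The orthogonal complement of $e_0+\varepsilon f$ has orthonormal basis $e_1,e_2,g$, where $g=(f-\varepsilon e_0)/\sqrt{1+\varepsilon^2}$. In the entry $\langle X,g^{\otimes3}\rangle$, the two sources cancel. The only nonzero entries of the residual are the six with one index $g$ and two equal indices $e_a$. Each equals $-\varepsilon/\sqrt{1+\varepsilon^2}$, which gives the first part of Eq. (1).

A separate fit that gives no component to $X_2$ has loss at least $1$. Otherwise $X_1$ receives at most two components, so one leg has none. Contracting that leg with $e_0$ turns $X_1$ into $\operatorname{diag}(\varepsilon^{-3},1,1)$ and its fit into a matrix of rank at most two. The loss is again at least $1$. ∎

### 4.2 Proof of Theorem 2

#### 4.2.1 Loading spaces

Let $t$ be a large integer, and set

$$n=dht,\qquad R=dt\,h(h+1)/2\ \ge n .$$

On every leg, source $j$ has an orthonormal basis $e_{j,x}$, $x\in[n]$. Give the label $x$ the *level*

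$$s(x)=\max\{0,\ h+1-\lceil x/t\rceil\}\ >\ h-x/t. \tag{7}$$

There are $t$ labels of each level $1,\dots,h$. For $0<\varepsilon<1$, put $\mu_j=\varepsilon^{(d+1)^j}$ for all $j\ge1$. On every leg, use the loading space

$$U=\operatorname{span}\Big\{\sum_{j=1}^m\mu_j\,j^{\kappa}\,e_{j,x}\ :\ x\in[n],\ \kappa=0,\dots,s(x)-1\Big\}.$$

This uses $R$ components in total. For $\omega\in[n]^d$, write $E_{j,\omega}=e_{j,\omega_1}\otimes\dots\otimes e_{j,\omega_d}$. For $\ell\in[m]$, define

$$\Omega_\ell=\Big\{\omega\in[n]^d:\ \sum_is(\omega_i)>(d-1)(\ell-1)\Big\}.$$

#### 4.2.2 Cancellation by earlier sources

**Lemma 5.** *For each $\ell\in[m]$ and $\omega\in\Omega_\ell$ there is a tensor*

$$D_{\ell,\omega}=E_{\ell,\omega}+\sum_{j<\ell}\gamma_jE_{j,\omega}$$

*such that $\langle D_{\ell,\omega},a^1\otimes\dots\otimes a^d\rangle=O(\varepsilon)$ for all unit vectors $a^i\in U^\perp$. The implied constant depends only on $d$ and $m$. For odd $d$, all $\gamma_j\ge0$.*

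*Proof.* Put $s_i=s(\omega_i)$ and $b^i_j=\mu_j\langle a^i,e_{j,\omega_i}\rangle$, so that $|b_j^i|\le\mu_j$. Orthogonality to $U$ gives

$$\sum_{j\le\ell}j^\kappa\,b_j^i=O(\mu_{\ell+1})\qquad(0\le\kappa<s_i). \tag{8}$$

Suppose first that some $s_i\ge\ell$. Inverting an $\ell\times\ell$ Vandermonde matrix gives $\langle a^i,e_{\ell,\omega_i}\rangle=O(\mu_{\ell+1}/\mu_\ell)=O(\varepsilon)$. We can then take all $\gamma_j=0$.

Suppose instead that all $s_i<\ell$. For $j\le\ell$, let $\nu_j=\prod_{l\le\ell,\ l\ne j}(j-l)^{-1}$. Lagrange interpolation gives

$$\sum_{j\le\ell}\nu_j\,p(j)=0\qquad\text{for every polynomial }p\text{ with }\deg p\le\ell-2. \tag{9}$$

By Eq. (9) and a dimension count, the solutions of the homogeneous version of Eq. (8) are the vectors $(\nu_jp(j))_{j\le\ell}$ with $\deg p\le\ell-1-s_i$. Hence there are polynomials $p_i$ obeying these degree bounds such that

$$b_j^i=\nu_jp_i(j)+O(\mu_{\ell+1})\qquad(j\le\ell).$$

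Since $\omega\in\Omega_\ell$, the product $p_1\cdots p_d$ has degree at most $d(\ell-1)-\sum_is_i\le\ell-2$. Applying Eq. (9) to this product, and using $|b_j^i|\le1$, we get

$$\sum_{j\le\ell}\nu_j^{1-d}\prod_{i=1}^db_j^i=O(\mu_{\ell+1}).$$

Divide by $\nu_\ell^{1-d}\mu_\ell^d$. Since $\mu_{\ell+1}/\mu_\ell^d=\mu_\ell\le\varepsilon$, the lemma holds with $\gamma_j=(\nu_\ell/\nu_j)^{d-1}(\mu_j/\mu_\ell)^d$. ∎

The first case also shows that $U$ converges to $\operatorname{span}\{e_{j,x}:j\le s(x)\}$ as $\varepsilon\to0$. This limit has no weight on the last $m-h=\lceil(m-1)/d\rceil$ sources, as stated in Section 2.5.

#### 4.2.3 A lower bound that survives arbitrary offsets

The large coefficients $\gamma_j$ might also help a separate fit. To exclude this, we need a lower bound that is unaffected by adding a fixed tensor of any magnitude. We use the following theorem of Warren [1968]: if $N\ge v$, then $N$ real polynomials of degree at most $d$ in $v$ variables realize at most $(4\mathrm{e}dN/v)^v$ sign patterns in $\{+,-\}^N$.

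**Lemma 6.** *Let $d\ge3$, let $n$ be sufficiently large in terms of $d$, and put $w=\lceil n^{2/3}\rceil$. For every $K\in(\mathbb R^n)^{\otimes d}$ and $\Omega\subseteq[n]^d$, there is a tensor $Z$ with entries in $\{0,2\}$, supported in $\Omega$, with the following property. Whenever $\prod_i[r_i+w]\subseteq\Omega$, every fit of $K+Z$ with $r_i$ components of type $i$ has loss at least $n^{-d}$.*

*Proof.* Choose the entries of $Z$ on $\Omega$ independently and uniformly. Suppose that some such fit, with loading spaces $U_i$, has loss below $n^{-d}$.

The space $U_i^\perp$ contains a $w$-dimensional subspace supported on $[r_i+w]$. Take an $n\times w$ basis matrix for it, and choose a set $I_i\subseteq[r_i+w]$ of $w$ rows with largest absolute determinant. Multiply by the inverse of that submatrix. This gives vectors $a^i_x\in U_i^\perp$, $x\in I_i$, that restrict to the standard basis on $I_i$. By Cramer's rule their entries lie in $[-1,1]$, so their norms are at most $\sqrt n$.

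For each $\omega$ in the box $I=\prod_iI_i\subseteq\Omega$, Eq. (5) now implies

$$\big|\langle K+Z,\ a^1_{\omega_1}\otimes\dots\otimes a^d_{\omega_d}\rangle\big|<1 .$$

This inner product equals $Z_\omega+q_\omega$, where $q_\omega$ is a polynomial of degree at most $d$ in the remaining entries of the vectors $a_x^i$. There are at most $v=dnw$ such entries. The coefficients of $q_\omega$ depend only on $K$, on $I$, and on the entries of $Z$ outside $I$. Moreover, $q_\omega+1>0$ if $Z_\omega=0$, and $q_\omega+1<0$ if $Z_\omega=2$.

Thus, given $I$ and the entries outside it, the restriction of $Z$ to $I$ is determined by a sign pattern of $N=w^d$ fixed polynomials. We have $N\ge wn^{4/3}\ge v$ for large $n$. There are at most $2^{dn}$ boxes $I$, so Warren's theorem bounds the probability of failure by

$$2^{dn}\,(4\mathrm{e}n^d)^{dnw}\,2^{-w^d}.$$

Since $w^d\ge wn^{4/3}$, this is less than $1$ for large $n$. ∎

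#### 4.2.4 Assembly of the data tensor

For a given $\varepsilon$, define

$$X=\sum_{\ell=1}^m\ \sum_{\omega\in\Omega_\ell}(Z_\ell)_\omega\,D_{\ell,\omega}.$$

This is a sum of $m$ orthogonal sources. Source $\ell$ has the form $K_\ell+Z_\ell$, where $K_\ell$ depends only on $\varepsilon$ and $Z_{\ell+1},\dots,Z_m$. We may therefore choose $Z_m,Z_{m-1},\dots,Z_1$ in this order, applying Lemma 6 to $K_\ell$ and $\Omega_\ell$. For odd $d$, the resulting tensor is non-negative.

*The joint fit.* All coefficients $(Z_\ell)_\omega$ are at most $2$. Lemma 5 and Eq. (5) give $L(X;R)\le C\varepsilon^2$, with $C$ depending only on $d,m,n$.

*Separate fits.* Put $\beta_\ell=dh-(d-1)(\ell-1)$. Suppose that source $\ell$ receives $r_i$ components of type $i$, where $\sum_ir_i\le t\beta_\ell-dw$. Then each $r_i+w\le t\beta_\ell\le n$. By Eq. (7), every $\omega\in\prod_i[r_i+w]$ satisfies

$$\sum_is(\omega_i)>dh-\beta_\ell=(d-1)(\ell-1).$$

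The box lies in $\Omega_\ell$, so the loss on this source is at least $n^{-d}$.

By Eq. (6), $\sum_\ell t\beta_\ell=c_{d,m}R$. Any separate fit with at most $c_{d,m}R-dmw$ components must give at most $t\beta_\ell-dw$ components to some source $\ell$. Its loss is therefore at least $n^{-d}$.

Finally, $w\le2R^{2/3}$. Multiplying $X$ by $n^{d/2}$ and taking $\varepsilon$ small proves Theorem 2. ∎

### 4.3 Proof of Theorem 3

Fix optimal loading spaces $U_i$, with $R_i=\dim U_i$ and $\sum_iR_i\le R$. All partitions below are ordered and may have empty parts.

#### 4.3.1 Silencing sources

For $S\subseteq[m]$, let $P_i^S$ be the orthogonal projection onto

$$A_i^S=U_i^\perp\cap\bigoplus_{j\notin S}V_i^j .$$

For $j\notin S$, let $G_i(j,S)$ be the compression of $P_i^S$ to $V_i^j$. Define the leverage $\lambda_i(j,S)=\operatorname{tr}(I-G_i(j,S))$. Then

$$\sum_{j\notin S}\lambda_i(j,S)=\sum_{j\notin S}\dim V_i^j-\dim A_i^S\le R_i. \tag{10}$$

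In particular, for a uniformly random pair $(j,S)$ with $|S|=k$ and $j\notin S$,

$$\mathbb E\,\lambda_i(j,S)\le\frac{R_i}{m-k}. \tag{11}$$

#### 4.3.2 A random fit for one source

Take a source $j$, a partition $T=(T_1,\dots,T_d)$ of $[m]\setminus\{j\}$, and a leg $p$. Draw thresholds $\theta_1,\dots,\theta_d$ uniformly from $[0,1]$. They are independent except that $\theta_{p+1}=1-\theta_p$, with indices taken modulo $d$.

On leg $i$, use as loading vectors the members of an orthonormal eigenbasis of $G_i(j,T_i)$ whose eigenvalues are below $\theta_i$. The expected number of components of type $i$ is $\lambda_i(j,T_i)$. The expected projection onto the remaining eigenvectors is $G_i(j,T_i)$. Let $\mathcal E_p(j,T)$ be the expected loss of this fit of $X_j$.

**Lemma 7.** *For every partition $S=(S_1,\dots,S_d)$ of $[m]$,*

$$\sum_{p=1}^d\ \sum_{j\in S_p}\mathcal E_p(j,S\setminus j)\le L(X;R),$$

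*where $S\setminus j$ is obtained by deleting $j$ from its part.*

*Proof.* Let $\Pi_p$ act as $P_p-P_p^{S_p}$ on leg $p$ and as $P_i^{S_i}$ on every other leg $i$. These are orthogonal projections. Their ranges are mutually orthogonal and lie in $\bigotimes_iU_i^\perp$, so $\sum_p\|\Pi_pX\|^2\le L(X;R)$. By symmetry, it suffices to show

$$\sum_{j\in S_1}\mathcal E_1(j,S\setminus j)\le\|\Pi_1X\|^2. \tag{12}$$

*Reduction to matrices.* Put $P=P_1-P_1^{S_1}$ and $Q=P_2^{S_2}$. For each $j\in S_1$, take orthonormal eigenvectors $e_\alpha$ of $G_1(j,S_1\setminus j)$, with eigenvalues $g_\alpha$. Similarly, take orthonormal eigenvectors $f_\beta$ of $G_2(j,S_2)$, with eigenvalues $g'_\beta$. In all sums below, $\alpha$ and $\beta$ belong to the same source $j\in S_1$.

Since $\theta_2=1-\theta_1$, the probability that neither $e_\alpha$ nor $f_\beta$ becomes a loading vector is $(g_\alpha+g'_\beta-1)_+$.

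Let $z$ run over an orthonormal basis of $\bigotimes_{i\ge3}A_i^{S_i}$, and let $M^z$ be the contraction of $\sum_{j\in S_1}X_j$ with $z$. Every source outside $S_1$ is silenced on some leg $i\ge2$, so the right side of Eq. (12) is $\sum_z\|(P\otimes Q)M^z\|^2$. By independence of the remaining thresholds, the left side is

$$\sum_z\sum_{\alpha,\beta}(g_\alpha+g'_\beta-1)_+\,\langle M^z,e_\alpha\otimes f_\beta\rangle^2 .$$

It therefore suffices to prove, for each $M=\sum M_{\alpha\beta}\,e_\alpha\otimes f_\beta$ in $\bigoplus_{j\in S_1}V_1^j\otimes V_2^j$, that

$$\|(P\otimes Q)M\|^2\ge\sum_{\alpha,\beta}(g_\alpha+g'_\beta-1)_+\,M_{\alpha\beta}^2. \tag{13}$$

*A test tensor.* For $\alpha$ in source $j$ with $g_\alpha>0$, define

$$a_\alpha=g_\alpha^{-1}P_1^{S_1\setminus j}e_\alpha=e_\alpha+\rho_\alpha .$$

The vector $\rho_\alpha$ is orthogonal to $V_1^l$ for every $l\in S_1$. The vector $a_\alpha$ lies in $U_1^\perp$. It is also orthogonal to $A_1^{S_1}$, because $e_\alpha$ is and $A_1^{S_1}\subseteq A_1^{S_1\setminus j}$. Thus $Pa_\alpha=a_\alpha$. Within any one source,

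$$\langle\rho_\alpha,\rho_{\alpha'}\rangle=(g_\alpha^{-1}-1)\,\delta_{\alpha\alpha'},\qquad\langle Qf_\beta,Qf_{\beta'}\rangle=g'_\beta\,\delta_{\beta\beta'} .$$

From now on, sum only over pairs with $g_\alpha+g'_\beta>1$. Put

$$y_{\alpha\beta}=g_\alpha M_{\alpha\beta},\qquad Y=\sum y_{\alpha\beta}\,a_\alpha\otimes Qf_\beta .$$

Then $(P\otimes Q)Y=Y$ and $\langle M,Y\rangle=\sum g'_\beta\,y_{\alpha\beta}M_{\alpha\beta}$. Splitting $a_\alpha$ into its two orthogonal parts gives

$$\begin{aligned}\|Y\|^2&=\Big\|\sum y_{\alpha\beta}\,e_\alpha\otimes Qf_\beta\Big\|^2+\Big\|\sum y_{\alpha\beta}\,\rho_\alpha\otimes Qf_\beta\Big\|^2\\&\le\Big\|\sum y_{\alpha\beta}\,e_\alpha\otimes Qf_\beta\Big\|^2+\Big\|\sum y_{\alpha\beta}\,\rho_\alpha\otimes f_\beta\Big\|^2\\&=\sum y_{\alpha\beta}^2\,\big(g'_\beta+g_\alpha^{-1}-1\big).\end{aligned}$$

In the last step, terms from different sources are orthogonal on the first leg in the first norm, and on the second leg in the second norm.

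Finally, $\|(P\otimes Q)M\|^2\ge2\langle M,Y\rangle-\|Y\|^2$. Writing $g=g_\alpha$ and $g'=g'_\beta$, the coefficient of $M_{\alpha\beta}^2$ in the resulting lower bound is

$$2gg'-g^2(g'+g^{-1}-1)=(g+g'-1)+(1-g)^2(1-g')\ \ge\ g+g'-1 .$$

This proves Eq. (13). ∎

#### 4.3.3 Averaging over partitions

*Part (a).* Put the integers $k_1,\dots,k_d$ of Eq. (2) in uniformly random order. For each source $j$, choose a uniformly random partition $T$ of the other sources with these sizes, and use the fit of Section 4.3.2 with $p=1$.

Given the sizes, Eq. (11) bounds the expected total number of components of type $i$ by $mR_i/(m-k_i)$. Averaging over the order gives $c_{d,m}R_i$.

To bound the loss, again fix the sizes. A uniformly random pair $(j,T)$ can be generated by choosing a uniform partition $S$ of $[m]$ with sizes $(k_1+1,k_2,\dots,k_d)$ and deleting a uniform $j\in S_1$. By Lemma 7, the expected total loss is

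$$\frac{m}{k_1+1}\ \mathbb E\sum_{j\in S_1}\mathcal E_1(j,S\setminus j)\le\frac{m}{k_1+1}\,L(X;R)\le d\,L(X;R),$$

since $k_1+1\ge\lfloor(m-1)/d\rfloor+1\ge m/d$.

*Part (b).* Now let $k_1,\dots,k_d$ be a balanced splitting of $m$, in uniformly random order. Choose a single uniform partition $S$ of $[m]$ with these sizes. Fit each source $j\in S_p$ using $T=S\setminus j$ and the leg $p$. By Lemma 7, the expected loss is at most $L(X;R)$.

Apply Eq. (10) to the sources outside $S_i$ and Eq. (11) to those inside it. Given the sizes, the expected number of components of type $i$ is at most

$$R_i+\frac{k_iR_i}{m-k_i+1}=\frac{m+1}{m+1-k_i}\,R_i .$$

Averaging over the order gives $c_{d,m+1}R_i$. ∎

#### 4.3.4 Proof of Corollary 4

By Markov's inequality, the fit in Theorem 3(a) has at most $(1+\delta)c_{d,m}R$ components with probability at least $\delta/(1+\delta)$. Conditional on this event, its expected loss is at most $d(1+1/\delta)L(X;R)$. This gives Eq. (3).

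For Eq. (4), apply Theorem 3(b) with the budget that minimizes the right side. Some outcome has a penalized loss no larger than its expectation. ∎
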